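# On the Scope of Gaifman's Theorem on Reichenbach's Axiom

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaifman's theorem says that a regular exchangeable probability function on a finite unary language satisfies Reichenbach's Axiom exactly when its de Finetti prior has full support. We determine when this extends to a universal theory $T$ in a finite relational language, assuming that $T$ admits a regular exchangeable function. It extends if and only if the number of $n$-element models of $T$, up to isomorphism, is polynomially bounded. Otherwise no condition on the null sets of the prior characterizes the axiom. A weaker consequence of Gaifman's theorem is that some function retains the axiom whatever is mixed with it. When $T$ also has the joint embedding property, this holds if and only if the number of models is subexponential.

---

Reichenbach's Axiom, usually stated for unary languages, has a natural form for relations. Let $L$ be a finite relational language and $T$ a set of universal sentences of $L$, in which equality may occur. A *probability function* will mean a probability measure $w$ on the models of $T$ with universe $\{a_1,a_2,\dots\}$ which is invariant under permutations of the $a_i$. For such a model $M$, let $M_n$ be its restriction to $a_1,\dots,a_n$.

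We identify finite models with state descriptions, and say that $w$ satisfies Reg if $w(A)>0$ for every finite model $A$ of $T$. *Throughout, we assume that some $w$ satisfies Reg.* This is automatic for consistent $T$ without equality, since one can then sample with replacement from each finite model and mix the results.

For quantifier-free $\theta(x_1,\dots,x_s)$ and $A$ of size $n\ge s$, let $t(\theta,A)$ be the proportion of $s$-tuples of distinct elements of $A$ which satisfy $\theta$. Write $w(\theta)$ for $w(\theta(a_1,\dots,a_s))$, and $w(\theta\mid A)$ for $w(\theta(a_{n+1},\dots,a_{n+s})\mid A)$.

**Reichenbach's Axiom, RA**

*For every model $M$ of $T$ on $a_1,a_2,\dots$ and every quantifier-free $\theta$,*
$$\lim_{n\to\infty}\big(w(\theta\mid M_n)-t(\theta,M_n)\big)=0 .$$

In words, the probability that new individuals display a pattern should approach its frequency among those already seen. We say that RA holds *uniformly* if, for each $\theta$, the convergence is uniform in $M$. It holds *robustly* if $\lambda w+(1-\lambda)w'$ satisfies RA for every probability function $w'$ and every $0<\lambda\le1$.

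Let $\mathbb D_T$ be the set of probability functions satisfying IP, that is, making sentences about disjoint sets of individuals independent. We use the following standard facts (see [11], [12], [14]). Under pointwise convergence on quantifier-free sentences, $\mathbb D_T$ is compact and metrizable. Every $w$ equals $\int V\,d\mu(V)$ for a unique measure $\mu$ on $\mathbb D_T$, its *de Finetti prior*. If $V\in\mathbb D_T$, then $t(\theta,M_n)\to V(\theta)$ for $V$-almost all $M$.

For unary $L$ and empty $T$, the space $\mathbb D_T$ is a simplex, and the chain rule shows that RA is equivalent to the usual axiom for atoms. Gaifman [9] stated that in this case, given Reg, RA is equivalent to $\mu$ having full support. The note [17] proves this, and its Corollary 2 adds uniformity: if $\nu$ has full support on the simplex of probability vectors of length $k$, then for each $j$
$$\max_{m_1+\dots+m_k=n}\left|\frac{\int x_j\prod_i x_i^{m_i}\,d\nu}{\int\prod_i x_i^{m_i}\,d\nu}-\frac{m_j}{n}\right|\to0 .\tag{1}$$
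(There $k$ is a power of 2, but the proof does not use this.) Quantitative results for finitely many outcomes are given in [2], [4] and [8]. For countably many outcomes, Freedman [7] showed that full support does not even ensure almost sure consistency.

These results do not say which relational theories behave like the unary case. The following theorem does. Let $f(n)$, the *profile* of $T$, be the number of isomorphism types of $n$-element models of $T$.

**Theorem 1** *If $w$ satisfies Reg and RA then its prior has full support in $\mathbb D_T$. For functions satisfying Reg, the following are equivalent.*

1. *The profile $f$ is bounded by a polynomial.*
2. *Full support implies that RA holds uniformly.*
3. *Full support implies RA.*
4. *Whether RA holds depends only on the null sets of the prior.*
5. *Whenever RA holds, it holds robustly.*

*If $f$ is not polynomially bounded, there are $w_0,w_1$ satisfying Reg, whose priors have full support and the same null sets, with the following properties. For all $\theta$ in $s$ variables and all $A$ of size $n\ge s$,*
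$$|w_0(\theta\mid A)-t(\theta,A)|\le 2s^2/n. \tag{2}$$
*On the other hand, there are distinct $V,V'\in\mathbb D_T$ such that, for $V$-almost all $M$ and all $\theta$,*
$$t(\theta,M_n)\to V(\theta),\qquad w_1(\theta\mid M_n)\to V'(\theta).$$

The proof needs some notation and three lemmas. The structures used are a version of Fraïssé's chainable relations [6] with several blocks. They have finite monomorphic decompositions in the sense of Pouzet and Thiéry [15], who studied the connection between such decompositions and polynomial profiles. We prove the combinatorial facts that we need about them.

Let $r\ge1$ bound the arities in $L$. A *template* is a model $\tau$ of $T$ on $I\times\mathbb R$, with $I$ finite, in which the truth of a relation at a tuple depends only on the *blocks* $\{i\}\times\mathbb R$ containing the entries and on the order relations ($<$, $=$, $>$) between entries in the same block. An *infinite template* is defined likewise with $I=\{1,2,\dots\}$. There are finitely many templates for each finite $I$. Reversing the order of a block gives another template, and deleting blocks gives a *subtemplate*.

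Let $\tau(m)$ be the structure induced on $m_i$ points from each block $i$. Up to isomorphism it does not depend on the choice of points. The *age* of a structure is the class of finite structures which embed in it.

For a probability vector $x$ on $I$, define $w_{\tau,x}\in\mathbb D_T$ by choosing $a_1,a_2,\dots$ independently in $\tau$, with block drawn from $x$ and position drawn from a fixed continuous distribution. Then
$$w_{\tau,x}(\theta)=\sum_{i_1,\dots,i_s}G(i_1,\dots,i_s)\,x_{i_1}\cdots x_{i_s},\tag{3}$$
where $G\in[0,1]$ is the probability of $\theta$ given the blocks. Also $t(\theta,\tau(m))$ is the mean of $G$ when $s$ points are drawn from $\tau(m)$ without replacement, since their order within each block is then uniformly random. Comparing this with drawing with replacement gives, for $n=\sum m_i$,
$$|w_{\tau,m/n}(\theta)-t(\theta,\tau(m))|\le s^2/n.\tag{4}$$

**Lemma 2** *Every finite model of $T$ is isomorphic to $\tau(1,\dots,1)$ for some template $\tau$. Every countably infinite model arises in the same way from an infinite template. The $w_{\tau,x}$, for templates $\tau$ with finitely many blocks, are dense in $\mathbb D_T$.*

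**Proof** Let $A$ have universe $\{1,\dots,k\}$ and let $w$ satisfy Reg. Split $a_1,\dots,a_{kN}$ into $k$ sets of size $N$. The expected proportion of transversals which are copies of $A$, with $i$ in the $i$th set, is $w(A)>0$. So some finite model has at least this proportion.

By Erdős's theorem [5], a $k$-partite $k$-uniform hypergraph with fixed positive density and sufficiently large equal parts contains a complete one with parts of any prescribed size. Apply this, order the parts, and apply the product Ramsey theorem [10] to the colouring which records the structure induced on $r$ points from each part. We obtain models with $k$ arbitrarily large ordered blocks which obey the template condition and all of whose transversals are copies of $A$. One of the finitely many possible rules for the relations occurs for arbitrarily large blocks. As $T$ is universal, that rule defines a template.

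König's lemma, applied to the initial segments of a countable model, gives the second assertion. For the third, given $V$, choose $M$ with $t(\theta,M_n)\to V(\theta)$ for all $\theta$, and apply the first assertion and (4) to $M_n$. ∎

Each block has two ends. Two ends, of different blocks $i$ and $j$, form a *joint* if the following move is an isomorphism for every finite $X\subseteq\tau$ meeting block $i$. The point of $X$ in block $i$ nearest the given end of $i$ is carried into block $j$, nearer the given end of $j$ than any point of $X$ there, while the other points stay fixed. The inverse is a move of the same kind, so the definition is symmetric.

If $i$ has a joint, all points can be moved out of $i$, so deleting $i$ does not change the age. Call $\tau$ *reduced* if it has no joints. Every template therefore has a reduced subtemplate with the same age.

Call distinct points $b,b'$ of a finite structure $B$ *neighbours* if the map $B\setminus\{b'\}\to B\setminus\{b\}$ which sends $b$ to $b'$ and fixes the rest is an isomorphism. The *components* of $B$ are the connected components of this relation. Isomorphisms carry components to components.

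**Lemma 3** *Each block of $\tau(m)$ lies within one component. If all $m_i\ge2r$ and two points in different blocks are neighbours, then these blocks have a joint. In particular, if $\tau$ is reduced and all $m_i\ge 2r$, the components of $\tau(m)$ are its blocks.*

**Proof** Consecutive points of a block are neighbours, which gives the first assertion.

Suppose that $b$ in block $i$ and $b'$ in block $j\neq i$ are neighbours. Reversing blocks if necessary, we may assume that $\tau(m)$ has at least $r$ points below $b$ in block $i$ and at least $r$ above $b'$ in block $j$. Consider a move from the top of $i$ to the bottom of $j$, and a tuple of length at most $r$ containing the moved point. Its other entries can be copied into $\tau(m)$, preserving blocks and orders, so that those in block $i$ lie below $b$ and those in block $j$ above $b'$. Then $b$ and $b'$ represent the old and new positions of the moved point. As they are neighbours, the move preserves every relation at this tuple. ∎

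**Lemma 4** *If $f$ is polynomially bounded, the class of finite models of $T$ is a finite union of ages of reduced templates. Otherwise there is an infinite template whose age is not contained in that of any template with finitely many blocks.*

**Proof** Let $\tau$ be reduced with $k$ blocks. If all $m_i\ge2r$, the isomorphism type of $\tau(m)$ determines the multiset of the $m_i$, by Lemma 3. So $f(n)$ is eventually at least a positive multiple of $n^{k-1}$. A polynomial bound on $f$ therefore bounds $k$, and the first assertion follows from Lemma 2.

Conversely, a bound on $k$ gives a polynomial bound on $f$. So for the second assertion we may assume that there are reduced templates with arbitrarily many blocks.

Let the *rank* of $\tau$ be the least number of blocks of a template whose age contains that of $\tau$. Call two blocks *linked* if they are equal or a path of joints connects them. Lemma 3, applied to $\tau(2r,\dots,2r)$, shows that the number of classes of linked blocks is at most the rank. Hence the ranks are unbounded.

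We claim that every template of rank greater than $h\ge1$ has a subtemplate of rank greater than $h$ with at most
$$H(h)=4r+h^r+4r^2+4r(h+8r)$$
blocks. Call a block *free* if the relations do not depend on the order of distinct entries in it. Three observations hold in any template $\tau$.

(a) *If one end of block $i$ has joints with two different blocks $j,j'$, then $i$ is free.* Suppose that it is the upper end, and let $b<b'$ be consecutive points of a finite set in block $i$. Move the points above $b'$ to $j$. Then move $b'$ to $j$, move $b$ to $j'$, bring $b'$ back, bring $b$ back, and bring back the rest. This exchanges the order of $b$ and $b'$ and changes nothing else.

(b) *All blocks linked to a free block are free, and any two ends of different such blocks form a joint.* The points of a block having a joint with a free block can be moved there, permuted, and moved back. Along a path of free blocks a single point can be carried to any position.

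(c) *A pair of ends which is a joint of $\tau-v$ for $r$ different blocks $v$ is a joint of $\tau$.* A tuple witnessing the contrary would meet at most $r-1$ blocks besides the two concerned.

Now let $\tau$ be a minimal subtemplate of rank greater than $h$, and suppose that it has more than $H(h)$ blocks. By minimality $\tau$ is reduced, and each $\tau-v$ has at most $h$ classes of linked blocks. For each block which is not free, fix a set of at most $r$ blocks witnessing this. Let $S$ consist of $4r$ blocks lying in the fewest witness sets. By averaging, at most $4r^2$ witness sets meet $S$.

At most $h^r$ blocks outside $S$ are free in $\tau$. Otherwise two of them would be linked in $\tau-v$ for each of $r$ chosen $v\in S$, and (b) and (c) would give a joint of $\tau$. Hence all but at most $h^r+4r^2$ blocks of $\tau-S$ fail to be free in $\tau-S$. Call these blocks *good*.

Fix $v\in S$. In $\tau-v$ the good blocks are not free, and at most $h$ blocks have no joint. By (a) and (b), each block of $S\setminus\{v\}$ has joints there with at most two good blocks. So all but at most $h+8r$ good blocks have a joint in $\tau-v$ with a block outside $S$.

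By the choice of $H(h)$, some good block $i$ has such a joint for every $v\in S$. These are all joints of $\tau-S$, where by (a) the block $i$ has at most four joints. One of them therefore occurs for $r$ values of $v$. By (c) it is a joint of $\tau$, a contradiction. The claim follows.

In a template of rank greater than $l$, we can now number the blocks so that, for each $h\le l$, those numbered at most $H(1)+\dots+H(h)$ form a subtemplate of rank greater than $h$. Let $l\to\infty$ along a subsequence on which each initial subtemplate is eventually constant. The limit is an infinite template with subtemplates of unbounded rank, as required. ∎

**Proof of Theorem 1** Suppose first that $w$ satisfies Reg and RA, and let $V\in\mathbb D_T$. Choose $M$ with $t(\theta,M_n)\to V(\theta)$ for all $\theta$, and let $\mu_n$ be the posterior given $M_n$. Apply RA to $\theta$ and to the conjunction of two copies of $\theta$ in disjoint variables. By IP,
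$$\int U(\theta)\,d\mu_n(U)\to V(\theta),\qquad\int U(\theta)^2\,d\mu_n(U)\to V(\theta)^2 .$$
So $\mu_n$ converges to the point mass at $V$. Since $\mu_n\ll\mu$, the point $V$ is a support point of $\mu$.

It follows that condition 3 implies conditions 4 and 5. Clearly condition 2 implies condition 3.

*Now assume that $f$ is polynomially bounded.* We prove condition 2. By Lemma 4, choose finitely many reduced templates $\tau_a$ whose ages cover the finite models, no one of these ages containing another. Let $\Delta_a$ be the simplex of probability vectors on the blocks of $\tau_a$, and let $X$ be the disjoint union of the $\Delta_a$. The map $\pi:X\to\mathbb D_T$ sending $x\in\Delta_a$ to $w_{\tau_a,x}$ is continuous. Its image is dense, by (4) as in Lemma 2, so it is onto.

Let $\Gamma_a$ be the group of permutations $g$ of the blocks such that $\tau_a(gm)\cong\tau_a(m)$ for all $m$. Then $\pi(gx)=\pi(x)$ for $g\in\Gamma_a$. Conversely,
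$$\text{if $x$ is interior to $\Delta_a$ and $\pi(y)=\pi(x)$, then $y\in\Gamma_ax$.}\tag{5}$$
To see this, note that $\pi(x)$ is positive on the whole age of $\tau_a$, so $y\in\Delta_a$. By the law of large numbers there are, for large $n$, vectors $m,m'$ of sum $n$ with $m/n\to x$, $m'/n\to y$ and $\tau_a(m)\cong\tau_a(m')$. By Lemma 3 the components of $\tau_a(m)$ are its blocks. The structure $\tau_a(m')$ has equally many components, each a union of blocks, so these too are its blocks. The isomorphism therefore induces a permutation $g$ of the blocks with $m'=gm$. One $g$ occurs for infinitely many $n$. Then $y=gx$, and restricting the isomorphisms shows that $g\in\Gamma_a$.

Let the prior $\mu$ of $w$ have full support. Lift it through a Borel section of $\pi$ to a measure $\nu$ on $X$, and average over $\Gamma_a$ on each $\Delta_a$. The support of $\nu$ is compact, so its image is closed and of full measure, and hence equals $\mathbb D_T$. By (5) and invariance, this support contains every interior point. Thus $\nu$ has full support on each $\Delta_a$.

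The function $w$ is obtained by drawing $(a,x)$ from $\nu$ and sampling from $\tau_a$. Given evidence $A$ of size $n$, condition further on $a$ and on the sampled points. Their block counts $m$ satisfy $\tau_a(m)\cong A$. By $s$ applications of (1), the conditional law of the next $s$ blocks is within $o(1)$ of that of independent draws from $m/n$, uniformly in $a$ and $m$. By (3) and (4), the conditional probability of $\theta$ is $t(\theta,A)+o(1)$. Averaging over the extra conditioning gives condition 2.

*Finally assume that $f$ is not polynomially bounded.* List the templates with finitely many blocks as $\tau_1,\tau_2,\dots$. If $\tau_j$ has $k$ blocks, let $u_j$ be the mixture of the $w_{\tau_j,x}$ with $x$ having the Dirichlet$(1/k,\dots,1/k)$ distribution. Then $u_j$ is positive exactly on the age of $\tau_j$.

Given block counts $m$ of sum $n$, each of the next $s$ blocks has a law, conditional on its predecessors, within total variation $s/n$ of $m/n$. With (4), this shows that $u_j$ obeys the bound (2) wherever $u_j(A)>0$. Consequently every mixture of all the $u_j$ with positive weights obeys (2). By Lemma 2, such a mixture satisfies Reg and its prior has full support.

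We now adapt Freedman's device [7] of giving very small weights to hypotheses which will eventually be refuted. Let $\sigma$ be the infinite template of Lemma 4, and put
$$V=w_{\sigma,(1/2,\,1/4,\,1/8,\dots)},\qquad V'=w_{\sigma,(1,0,0,\dots)}.\tag{6}$$
For $V$-almost all $M$, the age of $M$ is that of $\sigma$. For such $M$, each $u_j(M_n)$ is eventually zero. So is $V'(M_n)$, whence $V\ne V'$.

Let $v_k$ be the Dirichlet mixture on the first $k$ blocks of $\sigma$, conditioned on $x_1>1-1/k$. Put $v=\sum_k2^{-k}v_k$, which is positive on the age of $\sigma$. Along $V$-almost every $M$ each $v_k(M_n)$ is eventually zero. Wherever it is defined, $v_k(\theta\mid M_n)$ is within $s/k$ of $V'(\theta)$. Therefore
$$v(\theta\mid M_n)\to V'(\theta).\tag{7}$$

Choose $n_j$ such that the $V$-probability that $u_j(M_{n_j})>0$ is at most $2^{-j}$. Set
$$\eta_j=2^{-j}\min\{v(A): A\text{ in the age of }\sigma,\ |A|\le n_j\}>0 .$$
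Let $w_0$ and $w_1$ be the normalizations of $\sum_j\eta_ju_j$ and $v+\sum_j\eta_ju_j$ respectively. Their priors have the same null sets, since the prior of each $v_k$ is absolutely continuous with respect to that of some $u_j$.

By the Borel–Cantelli lemma, $V$-almost surely $u_j(M_{n_j})=0$ for all but finitely many $j$. For those $j$ we have $\eta_ju_j(M_n)\le2^{-j}v(M_n)$ for every $n$. Since each $u_j(M_n)$ is eventually zero, dominated convergence gives
$$\frac{\sum_j\eta_ju_j(M_n)}{v(M_n)}\to0 .$$
So (7) holds with $w_1$ in place of $v$. This proves the last part of the theorem and refutes condition 4. As $w_1$ is a mixture of $w_0$ and $v$, it also refutes condition 5. ∎

By Theorem 1, beyond polynomial growth not *every* function satisfying RA does so robustly. There could still be *some* function which does. Giving that function positive weight would then guarantee RA, as giving positive weight to a prior of full support does in the unary case. The threshold for this is different.

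Recall that $T$ has the *joint embedding property* if any two finite models embed in a third. For a model $M$, let $f_M(n)$ count the isomorphism types of its $n$-element substructures.

**Theorem 5** *(a) There is a function $w_*$ satisfying Reg such that every $w=\lambda w_*+(1-\lambda)w'$ with $0<\lambda\le1$ obeys*
$$|w(\theta\mid A)-t(\theta,A)|\le 2s\sqrt{\frac1n\log\frac{(en)^s\,n(n+1)f(n)}{\lambda}}\tag{8}$$
*for all $\theta$ in $s$ variables and all $A$ of size $n\ge s$.*

*(b) Suppose that $T$ has a countable model $M$ with $\limsup_n f_M(n)^{1/n}>1$. Then for every $w$ satisfying Reg there is a $w'$ such that $\lambda w+(1-\lambda)w'$ fails RA for every $0<\lambda<1$.*

*In particular, if $T$ has the joint embedding property, then some function satisfying Reg satisfies RA robustly if and only if $\log f(n)=o(n)$.*

The function in (a) is a mixture of maximum likelihood hypotheses, as in Shtarkov's work on universal coding [16]. For partitions, the subexponential number of types is exploited in [1] and [13]. The additional step here is inequality (9) below, whose constants do not depend on $T$.

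**Proof** (a) Let $\hat p(A)=\max_{U\in\mathbb D_T}U(A)$. We claim that for all $U\in\mathbb D_T$,
$$U(A)\exp\left(\frac{n\,(U(\theta)-t(\theta,A))^2}{4s^2}\right)\le(en)^s\,\hat p(A).\tag{9}$$
By Lemma 2 and continuity we may take $U=w_{\tau,x}$, and we may assume that $U(A)>0$. Put $\gamma=|U(\theta)-t(\theta,A)|/(2s)\le1/2$.

Let $S$ be the set of sequences of $n$ blocks whose counts $m$ satisfy $\tau(m)\cong A$. Write $P_y$ for the law of $n$ independent draws from $y$. Then $P_y(S)$ equals $w_{\tau,y}(A)$ multiplied by the number of state descriptions isomorphic to $A$. So it suffices to find $y$ with $P_y(S)\ge(en)^{-s}e^{n\gamma^2}P_x(S)$.

Let $Z_1,\dots,Z_n$ have law $P_x$ conditioned on $S$. They are exchangeable, and $\mathbb E\,G(Z_1,\dots,Z_s)=t(\theta,A)$, with $G$ as in (3). Let $G_j$ be obtained by averaging the last $s-j$ arguments of $G$ against $x$, so that $G_0=U(\theta)$ and $G_s=G$. By telescoping, there are $1\le j\le s$ and a choice of sign such that
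$$h(b,i)=\pm\big(G_j(b,i)-G_{j-1}(b)\big),\qquad b=(b_1,\dots,b_{j-1}),$$
satisfies $\mathbb E\,h((Z_1,\dots,Z_{j-1}),Z_j)\ge2\gamma$. By exchangeability the same holds with any $Z_l$, $l\ge j$, in the last place.

Since $|h|\le1$ and $\sum_ix_ih(b,i)=0$, the numbers $x^b_i=x_i(1+\gamma h(b,i))$ form a probability vector. Let $Q$ draw the first $j-1$ blocks $b$ independently from $x$, and the rest independently from $x^b$. Jensen's inequality, together with $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, gives
$$\frac{Q(S)}{P_x(S)}=\mathbb E\prod_{l=j}^n\big(1+\gamma h((Z_1,\dots,Z_{j-1}),Z_l)\big)\ge e^{(n-j+1)\gamma^2}\ge e^{n\gamma^2-1}.$$
Fix $b$ with $Q(S\mid b)\ge Q(S)$, and put
$$y=\frac1n\Big((n-j+1)x^b+\sum_{l<j}\delta_{b_l}\Big),$$
where $\delta_i$ is the point mass at $i$. Counting only the sequences which begin with $b$,
$$P_y(S)\ge n^{-(j-1)}\Big(1-\frac{j-1}n\Big)^{n-j+1}Q(S\mid b)\ge(en)^{-(j-1)}Q(S).$$
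This proves (9).

For each isomorphism type $A$ of each size $n\ge1$, choose a function attaining $\hat p(A)$ and give it weight $1/(n(n+1)f(n))$. Let $w_*$ be the resulting mixture, which satisfies Reg. If $w$ is as in the statement, then $w(A)\ge\lambda\hat p(A)/(n(n+1)f(n))$. Integrate (9) against the prior of $w$ and divide by $w(A)$. This shows that the posterior mean of the exponential in (9) is at most $(en)^sn(n+1)f(n)/\lambda$. As $w(\theta\mid A)$ is the posterior mean of $U(\theta)$, Jensen's inequality gives (8).

(b) By Lemma 2, embed $M$ in an infinite template $\sigma$. For some $c>0$, the age of $\sigma$ has at least $e^{5cn}$ types of size $n$ for infinitely many $n$. In particular it is not the age of a single block, so $V$ and $V'$, defined by (6), differ on some $\theta$. Put $4\kappa=|V(\theta)-V'(\theta)|$.

Take sufficiently large typical samples $C^0,C^1$ from $V,V'$. By (4), every template $\tau$ whose age contains both of them has probability vectors $y^0,y^1$ with
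$$|w_{\tau,y^0}(\theta)-w_{\tau,y^1}(\theta)|\ge2\kappa.\tag{10}$$

We claim that there is a $\delta>0$ with the following property. For any probability function $u$, any $C$ in the age of $\sigma$ and any $R>0$, there are a proper extension $B$ of $C$ in that age and $U\in\mathbb D_T$ such that
$$U(B)>R\,u(B),\qquad|U(\theta)-t(\theta,B)|\ge\delta.\tag{11}$$

First fix an integer $\ell\ge4r$ so large that, for every integer $m\ge1$, a Poisson variable $N$ of mean $\ell m$ satisfies
$$\Pr(|N-\ell m|<\ell/2)\ge e^{-cm}.\tag{12}$$
Such an $\ell$ exists. For $m\le\ell/8$, Chebyshev's inequality bounds the probability below by $1-4m/\ell\ge e^{-8m/\ell}$. For $m>\ell/8$, it is at least $\Pr(N=\ell m)\ge1/(e\sqrt{\ell m})\ge1/(8m)$, which exceeds $e^{-cm}$ once $\ell$ is large.

We may assume that $C$ contains $C^0$ and $C^1$. Every member of the age of size $n-|C|$ embeds in a member of size $n$ containing $C$, and the latter has at most $n^{|C|}$ substructures of size $n-|C|$. So for arbitrarily large $n$ the age has at least $e^{4cn}$ types $A$ of size $n$ which contain $C$.

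For each such $A$, let $E_A$ be the set of state descriptions $B$ of size at most $2\ell n$ with this property: however one selects $\lfloor|K|/\ell+1/2\rfloor$ points from each component $K$ of $B$, the selected points form a copy of $A$. The sets $E_A$ are pairwise disjoint.

Draw a sample size from the Poisson distribution of mean $\ell n$, and then draw a state description of that size. If it is drawn from $u$, some $E_A$ has probability at most $e^{-4cn}$. Fix this $A$, and write $A\cong\tau(m)$ with $\tau$ a subtemplate of $\sigma$ having as few blocks as possible. Then $\tau$ is reduced and all $m_i\ge1$. Put $x=m/n$.

If the state description is drawn instead from $w_{\tau,x}$, its block counts $N_i$ are independent Poisson variables of means $\ell m_i$. By (12), with probability at least $e^{-cn}$ we have $|N_i-\ell m_i|<\ell/2$ for all $i$. In that event all $N_i\ge2r$, so by Lemma 3 the components are the blocks and the sample lies in $E_A$. Comparing the two probabilities of $E_A$, we find $B\in E_A$ with
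$$w_{\tau,x}(B)>0,\qquad w_{\tau,x}(B)\ge e^{3cn}u(B).$$
This $B$ lies in the age of $\sigma$ and contains $A$, and hence $C$.

Define $\beta\in(0,1)$ by $(1-\beta)^{2\ell}=e^{-c}$. By (10), choose $y$ with $|w_{\tau,y}(\theta)-t(\theta,B)|\ge\kappa$, and put $U_z=w_{\tau,(1-z)x+zy}$. By (3), $U_z(\theta)-t(\theta,B)$ is a polynomial in $z$ of degree at most $s$, and its absolute value at $z=1$ is at least $\kappa$. By equivalence of norms on such polynomials, its absolute value is at least $\delta$ at some $z\in[0,\beta]$, where $\delta>0$ depends only on $s,\beta,\kappa$. For this $z$,
$$U_z(B)\ge(1-\beta)^{2\ell n}w_{\tau,x}(B)\ge e^{2cn}u(B),$$
and $U_z(B)>0$. Taking $n$ large gives (11).

Now put $\eta_1=1$. Use (11) repeatedly to choose $B_1\subset B_2\subset\cdots$ and $U_1,U_2,\dots$ with $|U_j(\theta)-t(\theta,B_j)|\ge\delta$ and
$$\eta_jU_j(B_j)>j\Big(w+\sum_{i<j}\eta_iU_i\Big)(B_j),\qquad\eta_{j+1}=\frac{\eta_jU_j(B_j)}{2j}.$$
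Then $\sum_{i>j}\eta_i\le\eta_jU_j(B_j)/j$. Let $w'$ be the normalization of $\sum_j\eta_jU_j$, and enumerate the union of the $B_j$ so that each is an initial segment. This union is a model of $T$.

For any $0<\lambda<1$, the posterior weight of the term $U_j$ in $\lambda w+(1-\lambda)w'$, given $B_j$, tends to 1. The prediction for $\theta$ given $B_j$ is thus $U_j(\theta)+o(1)$, so RA fails.

Finally, under the joint embedding property some countable model $M$ contains every finite model, and then $f_M=f$. So (a) and (b) give the last assertion. ∎

When the growth is faster still, one additional hypothesis is enough to destroy RA.

**Corollary 6** *Suppose that $T$ has a countable model $M$ for which $f_M(n)^{1/n}$ is unbounded. This holds, for example, if $T$ is empty and $L$ has a relation of arity at least two. Then the function $w'$ in Theorem 5(b) can be taken to satisfy IP.*

**Proof** By Lemma 2, take $\sigma$ so that $M$ has one point in each block. Let $V,V',\theta$ be as in the last proof, fix a small $\epsilon>0$, and put $\eta_j=\epsilon2^{-j}$.

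Counting extensions as before, we can choose $B_1\subset B_2\subset\cdots$ in the age of $M$, of increasing sizes $n_j$, such that the isomorphism type of $B_j$ has $w$-probability at most $(\eta_j/(2e))^{n_j}$. Let $y^j$ be uniform on the blocks meeting a copy of $B_j$ in $M$. For either of the two probability vectors $p$ in (6), put
$$U_p=w_{\sigma,\,(1-\epsilon)p+\sum_j\eta_jy^j}\in\mathbb D_T.$$
The type of $B_j$ has $U_p$-probability at least $n_j!\,(\eta_j/n_j)^{n_j}\ge(\eta_j/e)^{n_j}$. Hence $U_p(B_j)/w(B_j)\to\infty$, and the prediction of $\lambda w+(1-\lambda)U_p$ for $\theta$ given $B_j$ tends to $U_p(\theta)$.

For small $\epsilon$ the two values $U_p(\theta)$ are different, so $t(\theta,B_j)$ fails to converge to at least one of them. Take the corresponding $U_p$ as $w'$.

For the example, take $M$ containing every finite structure, so that $f_M(n)\ge2^{n^2}/n!$. ∎

Among theories which admit Reg and have the joint embedding property there are thus exactly three behaviours, and each occurs.

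| Profile | Example | Full support implies RA | Some function satisfies RA robustly |
|---|---|---|---|
| Polynomially bounded | Unary predicates; a linear order; an equivalence relation with at most $k$ classes | Yes | Yes |
| Subexponential, but not polynomially bounded | An equivalence relation | No | Yes |
| Not subexponential | A linear order with one unary predicate; an arbitrary binary relation | No | No |

For an equivalence relation $f(n)=e^{O(\sqrt n)}$, so (8) gives an error of order at most $n^{-1/4}$ for fixed $\lambda$ and $\theta$. For homogeneous structures in a finite relational language, the possible growth rates in the middle row are described by Braunfeld [3].

Theorem 1 and the two parts of Theorem 5 do not assume joint embedding. It is used only to make those two parts exhaustive. Without it, we have not excluded a theory whose profile is not subexponential although that of each of its models is, and for such a theory Theorem 5 leaves the existence of a robust function undecided.
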